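# Online POMDP Planning with Spectral Regularization: The Scenario Complexity of Compact Controllers

Claude

*Autonomous unpublished manuscript*

## Abstract

Scenario-based planning for partially observable Markov decision processes (POMDPs) rests on a guarantee of Ye, Somani, Hsu, and Lee: about $N$ sampled scenarios suffice to compete with a policy tree of size $N$. Compact policies, however, are usually graphs, and a three-node graph can unroll into a tree containing every observation sequence. We determine how much an efficient planner can gain from a compact graph.

With $A$ actions, $Z$ observations and horizon $D$, we replace the penalty on policy size by a spectral penalty. The resulting planner runs in time polynomial in the size of the sampled tree. It competes with a graph of unrolled size $N\ge A^D$ using about $\sqrt{A^DN}$ scenarios, up to a factor polynomial in $A$ and the size of the graph. The worst-case number of scenarios thus falls from about $Z^D$ to about $\min\{Z,\sqrt{AZ}\}^D$. Under a hardness hypothesis for random sparse linear equations with noise, this base is optimal for every $A$ and $Z$, even for choosing a single action. A second planner turns the saving into running time, which is $\tilde O(Z^{D/2})$ when the other parameters are fixed. Neither planner makes any assumption on the state space.

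## 1. Introduction

An agent that plans under partial observability must reason about many hidden states and many future observations. Sampling addresses both difficulties. The DESPOT algorithm (Ye, Somani, Hsu, & Lee, 2017) draws $K$ scenarios and searches only the part of the belief tree that they reach. Its analysis shows that $K$ need only be about as large as a near-optimal policy, however many states there are. This suggests a general principle: a compact near-optimal policy makes planning from few scenarios possible.

The analysis establishes this principle for policy *trees*. The standard compact representation is the policy *graph*, or finite-state controller (Hansen, 1998), and the two can differ exponentially in size. A policy that merely reacts to the latest observation has at most $A+1$ graph nodes but about $Z^{D-1}$ tree nodes. For such a policy the guarantee is no better than for an arbitrary one. The loss is greatest for large observation spaces, which Ye et al. identify as a major challenge.

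The obstacle is computational. Exhaustive search over graphs with $m$ nodes needs only $\tilde O(mZ)$ scenarios, but takes time exponential in $mZ$. We ask how many scenarios an *efficient* planner needs when a compact graph exists.

The table compares the guarantees for $Z\ge A$. It omits logarithms and polynomial factors in $D$ and the inverse accuracy.

| Planner | Scenarios $K$ | Time |
|---|---|---|
| Exhaustive policy search | $mZ$ | exponential in $mZ$ |
| DESPOT | $Z^{D-1}$ | $A^DK$ |
| Section 3 | $m\sqrt A\,(AZ)^{D/2}$ | $\mathrm{poly}(A^DK)$ |
| Section 4 | $Z^{D/2}\,\mathrm{poly}(m,A^D)$ | $Z^{D/2}\,\mathrm{poly}(m,A^D)$ |

Together with a conditional lower bound, these results identify the exponential base of the number of scenarios as
$$B=\min\{Z,\sqrt{AZ}\}.$$
When $Z>A$, an efficient planner needs about the square root of the size of the belief tree. When $Z\le A$, it cannot improve on the base of DESPOT, although a planner with unlimited time achieves base $1$.

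The main idea is to avoid searching for a graph. A small graph can be cut into a few sets of histories, each followed by a shared subtree. This gives a low-rank matrix indexed by histories and their continuations. We optimize over all positive semidefinite matrices that describe executable policies, so no rounding is needed. To obtain the correct dependence on $A$, we penalize an empirical variance as well as the trace. The variance is small for a policy graph because it follows only one of the $A^D$ paths in each scenario.

Section 2 gives background and related work. Section 3 introduces spectral regularization, and Section 4 presents the fast planner. Section 5 gives the lower bound. Sections 6 and 7 discuss limitations and conclude. All proofs are in the appendix.

## 2. Background

### 2.1 Online POMDP Planning

Consider a POMDP with an action set $\mathcal A$ of size $A\ge2$, a set of $Z\ge 2$ observations, and a current belief $b_0$. The *return* of a $D$-step trajectory is normalized to $[0,1]$, and $V_\pi$ is the expected return of a policy $\pi$. For discounted infinite-horizon problems, truncation adds $\gamma^D$ to the normalized error.

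As in DESPOT, a *scenario* $\phi$ consists of a start state drawn from $b_0$ and the random numbers used by a simulator. It fixes the observations and the return of every action sequence. Our planners use only this information, and need neither likelihoods nor samples from future beliefs.

A *history* of depth $t<D$ is a string $h=(a_1,z_1,\ldots,a_t,z_t)$. A *branch* is a history followed by an action. We write $h^-$ for the branch obtained by deleting the last observation of $h$, and call it the parent of each branch $ha$. For the empty history $\varnothing$, we let $\varnothing^-$ be a dummy symbol $\circ$. A scenario *contains* $h$, and each $ha$, if the actions of $h$ produce the observations of $h$ under that scenario. We then write $h\in\phi$. A scenario contains $A^t$ histories of depth $t$.

Fix a deterministic, history-based default policy $\pi_0$. At each history, a policy randomizes over $\mathcal A^+=\mathcal A\cup\{\bot\}$, where $\bot$ hands control to $\pi_0$ permanently. Its *realization plan* $x$ assigns to each branch the product of the probabilities of its actions. Realization plans are exactly the solutions of
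$$x\ge0,\qquad x(\circ)=1,\qquad \sum_{a\in\mathcal A}x(ha)\le x(h^-)\quad\text{for all }h. \tag{1}$$
To execute a solution, choose $a$ at $h$ with probability $x(ha)/x(h^-)$, and choose $\bot$ with the remaining probability.

For $h\in\phi$, let $R_\phi(h)$ be the return from playing the actions of $h$ and then following $\pi_0$. Define $R_\phi(ha)$ likewise. Set $\Delta_\phi(ha)=R_\phi(ha)-R_\phi(h)$ if $h\in\phi$, and $\Delta_\phi(ha)=0$ otherwise. These differences telescope along a trajectory, so
$$V_\pi=V_{\pi_0}+\mathbb E\langle x,\Delta_\phi\rangle. \tag{2}$$

A *policy graph* has a start node, an action at each node, and at most one outgoing edge for each node and observation. Cycles are allowed. When the required edge is missing, control passes to $\pi_0$. We write $m$ for the number of nodes and $b\ge1$ for a bound on the out-degree. Unrolling the graph for $D$ steps gives a policy tree, whose nodes are the histories at which the graph chooses an action. Its size $N$ is the quantity in the DESPOT bound. We may always take $b\le Z$ and $N\le2Z^{D-1}$.

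An online agent needs only a first action. If it samples that action from a policy $\hat\pi$, the expected optimal action value is at least $V_{\hat\pi}$. Guarantees on policies therefore carry over to action selection.

### 2.2 Related Work

Kearns, Mansour, and Ng (1999) and Ng and Jordan (2000) show that few scenarios suffice to evaluate a small policy class uniformly. They do not solve the resulting optimization problem, which is NP-hard for controllers (Meuleau, Kim, Kaelbling, & Cassandra, 1999; Vlassis, Littman, & Barber, 2012). DESPOT makes the optimization tractable by restricting it to trees.

Other approaches to large observation spaces require more of the model. Sparse sampling (Kearns, Mansour, & Ng, 2002) requires sampling from future beliefs. Weighted particle methods use observation likelihoods, with guarantees that depend on bounds on the importance weights (Lim, Becker, Kochenderfer, Tomlin, & Sunberg, 2023).

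The closest technical work is in supervised learning. Balle and Mohri (2012, 2016) learn weighted automata by regularizing norms of Hankel matrices and prove agnostic generalization bounds. We take the splitting of strings into prefixes and suffixes from that literature. Hazan, Kale, and Shalev-Shwartz (2012) use positive semidefinite matrices of small trace for improper prediction. Daniely, Linial, and Shalev-Shwartz (2013) and Barak and Moitra (2016) relate the sample cost of efficient learning to random constraint satisfaction, where square-root thresholds arise.

Planning adds two difficulties. The output must be a policy that can be executed without seeing future observations. Also, each scenario supplies $A^D$ arbitrarily correlated returns, with observations that depend on the actions.

We use several established tools. Constraints (1) are the sequence form of Koller, Megiddo, and von Stengel (1994). The fast planner combines Blackwell's (1956) approachability argument, exponential weights at each decision point (Even-Dar, Kakade, & Mansour, 2009), and random projection of matrix iterates (Arora & Kale, 2016).

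## 3. Spectral Regularization

A *continuation* is a string $w=(a_{t+1},z_{t+1},\ldots,a_{t'})$ with $0\le t<t'\le D$, tagged with its starting depth $t$. A *splitting* of a branch $e$ writes it as $e=uw$, where $u$ is a history and $w$ starts at the depth of $u$. Every branch has at most $D$ splittings.

Our matrices are indexed by the disjoint union of all histories and all continuations. This set has fewer than $d=2D(AZ)^D$ elements. We also write $\kappa=A^{D/2}$.

For a function $f$ on branches, let $H(f)$ be the symmetric matrix with
$$H(f)_{u,w}=H(f)_{w,u}=f(uw)$$
for every splitting, and zeros elsewhere. For a symmetric matrix $X$, define
$$x_X(e)=2\sum_{uw=e}X_{u,w},$$
so that $\langle X,H(f)\rangle=\langle x_X,f\rangle$. We say that $X$ *represents* a policy if $X\succeq0$ and $x_X$, extended by $x_X(\circ)=1$, is its realization plan. With $M_\phi=H(\Delta_\phi)$, equation (2) gives $V_\pi-V_{\pi_0}=\langle X,\mathbb EM_\phi\rangle$.

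Given independent scenarios $\phi_1,\ldots,\phi_K$, define
$$\hat M=\frac1K\sum_{i=1}^K M_{\phi_i},\qquad \rho(X)=\lambda\operatorname{tr}X+\frac\eta K\sum_{i=1}^K\langle X,M_{\phi_i}^2\rangle .$$
The trace takes the place of policy size, and the second term measures variance. Our first result shows that $\rho$ controls overfitting.

**Theorem 3.1.** *Let $\tau\in(0,1)$, $0<\eta\le1/(3\kappa)$, and $\lambda=\ln(2d/\tau)/(\eta K)$. With probability at least $1-\tau$, every $X\succeq0$ satisfies*
$$|\langle X,\hat M-\mathbb EM_\phi\rangle|\le\rho(X).$$

The planner maximizes the resulting lower bound on value. Let $U$ and $W$ be the sets of histories and continuations that occur in splittings of branches contained in the sampled scenarios. The planner solves
$$\max\bigl\{\langle X,\hat M\rangle-\rho(X)\;:\;X\text{ is supported on }(U\cup W)^2\text{ and represents a policy}\bigr\} \tag{3}$$
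and returns the represented policy $\hat\pi$. This is a semidefinite program of size polynomial in $A^DK$.

The policy $\hat\pi$ can act on a history that no sampled scenario contains, provided that a prefix occurs in one scenario and the remainder occurs in another. This is the source of the saving. The next definition describes the policies that benefit.

A *$J$-cut* of a policy tree $\pi$ is a family of at most $J$ pairs $(U_j,W_j)$ with two properties.

1. $U_j$ is a set of histories of a common depth $t_j$, and $W_j$ is the set of branches of a nonempty policy tree starting at depth $t_j$.
2. The map $(j,u,w)\mapsto uw$, for $u\in U_j$ and $w\in W_j$, is a bijection onto the branches of $\pi$.

The *width* of the cut is $\max_j\max\{|U_j|,|W_j|\}$. Its *size* is
$$\sigma=J\sum_jA^{t_j}|U_j|+D\sum_jA^{D-t_j}|W_j| .$$

**Theorem 3.2.** *Let $\varepsilon,\tau\in(0,1)$, and let $\pi$ have a $J$-cut of size $\sigma$. Set $\eta=\varepsilon/(6\kappa\sqrt{JD})$, with $\lambda$ as in Theorem 3.1. If*
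$$K\ge 12\,\sigma\ln(2d/\tau)/\varepsilon^2,$$
*then $V_{\hat\pi}\ge V_\pi-\varepsilon$ with probability at least $1-\tau$. Program (3) can be solved to additive accuracy $\varepsilon'$ in time polynomial in $A^DK$ and $\log(1/\varepsilon')$, which adds $\varepsilon'$ to the error.*

The planner does not need to know the cut. It remains to show that graphs have good cuts.

**Lemma 3.1.** *Every unrolled policy graph has*

1. *an $mD$-cut of size at most $2mD^2\max\{A^D,\sqrt{bA^{D+1}N}\}$;*
2. *an $mD$-cut of width at most $\sqrt{bN}$;*
3. *for odd $D$, an $mD$-cut of width at most $2Z^{(D-1)/2}$.*

Hence, when $N\ge A^D$, it suffices to take
$$K=O\!\left(\frac{mD^2\sqrt{bA}\,\ln(d/\tau)}{\varepsilon^2}\;\sqrt{A^DN}\right). \tag{4}$$
When $N<A^D$, the DESPOT bound is already smaller. Up to the prefactor in (4), the cost of competing with a graph is therefore $\min\{N,\sqrt{A^DN}\}$.

## 4. Planning in Square-Root Time

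Program (3) saves scenarios, but solving it may take longer than running DESPOT on a larger sample. We now give a planner whose running time is nearly linear in the width of a cut.

### 4.1 Algorithm

The planner improves its policy separately at each history, using artificial action values $\tilde Q$. These values may be inaccurate at individual histories. They are chosen so that their errors, accumulated in a matrix, have small spectral norm. No policy with a narrow cut can then exploit the errors.

In this section we add $\circ$ to the index set and put $H(f)_{\circ,\circ}=f(\circ)$. There are still at most $d$ indices. A scenario *touches* $\circ$ and every index that occurs in a splitting of a branch it contains.

For $h\in\phi$ and $a\in\mathcal A^+$, let $Q^\pi_\phi(h,a)\in[0,1]$ be the expected return under $\phi$ from playing the actions of $h$, then $a$, and then $\pi$. In particular, $Q^\pi_\phi(h,\bot)=R_\phi(h)$. For any real function $x$ on branches and $\circ$, define
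$$x(h\bot)=x(h^-)-\sum_{a\in\mathcal A}x(ha),\qquad c^\pi_x(h,a)=x(ha)-x(h^-)\,\pi(a\mid h)\quad(a\in\mathcal A^+).$$
Note that $c^\pi_x$ is linear in $x$.

Given an integer width bound $n$, an accuracy $\varepsilon$ and a number of rounds $T$, set
$$p=\lceil\ln d\rceil,\quad \Lambda=\lceil3\ln(16dDT/\varepsilon)\rceil,\quad \nu=48T^2\Lambda,\quad \beta=\sqrt{8\ln(A+1)/T}.$$

**Algorithm 1.** Draw $n$ scenarios, and let $\mu^0_i$ be the fraction that touch index $i$. Let $G$ be diagonal with entries $g_i=2\mu^0_i+\Lambda/n$. Set $S_0=0$, and let $\pi_1$ be uniform on $\mathcal A^+$. For $s=1,\ldots,T$:

1. Draw a matrix $\Pi$ with $\nu$ columns and independent uniform entries $\pm\nu^{-1/2}$. Set $Y_s=(S_{s-1}^p\Pi)(S_{s-1}^{p-1}\Pi)^\top$.
2. Define $x_s$ by $\langle x_s,f\rangle=\langle Y_s,G^{-1/2}H(f)G^{-1/2}\rangle$ for all $f$.
3. Set $\tilde Q_s(h,a)=1$ if $c^{\pi_s}_{x_s}(h,a)>0$, and $\tilde Q_s(h,a)=0$ otherwise.
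4. Draw a batch $\Phi_s$ of $n$ new scenarios. Define $f_s$ by requiring, for all $x$,
$$\langle x,f_s\rangle=\frac1n\sum_{\phi\in\Phi_s}\sum_{h\in\phi}\sum_{a\in\mathcal A^+}c^{\pi_s}_x(h,a)\bigl(Q^{\pi_s}_\phi(h,a)-\tilde Q_s(h,a)\bigr). \tag{5}$$
5. Set $L_s=G^{-1/2}H(f_s)G^{-1/2}$ and $S_s=S_{s-1}+L_s$.
6. Set $\pi_{s+1}(a\mid h)\propto\pi_s(a\mid h)\exp(\beta\tilde Q_s(h,a))$.

Return the policy $\bar\pi$ that draws $s$ uniformly from $\{1,\ldots,T\}$ and follows $\pi_s$.

The algorithm stores sparse matrices and the two factors of each $Y_s$. It evaluates $x_s$, $\tilde Q_s$ and $\pi_s$ only on demand.

### 4.2 Analysis

We charge unit cost for arithmetic operations, simulator steps and calls to $\pi_0$.

**Theorem 4.1.** *Suppose that $\pi$ has a $J$-cut of width at most $n$. For a suitable $T$, Algorithm 1 satisfies $\mathbb EV_{\bar\pi}\ge V_\pi-\varepsilon$ and runs in time*
$$n\cdot\mathrm{poly}(J,A^D,\log Z,1/\varepsilon).$$

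For a policy graph, Lemma 3.1 gives $n=\lceil\sqrt{bN}\rceil=O(Z^{D/2})$. For odd $D$, it gives $n=2Z^{(D-1)/2}$.

The theorem also bears on a suggestion of Ye et al., that the policy used at the leaves be learned during the search. Take a tree of $n$ nodes and replace its leaves by copies of one unknown subtree of $n$ nodes. The result may have size $\Theta(n^2)$. Grouping the original internal nodes by depth and action, and the leaves by depth, gives a $D(A+1)$-cut of width at most $n$. For fixed $A$, $D$ and $\varepsilon$, Algorithm 1 competes with the combination in time $\tilde O(n)$.

## 5. Lower Bound

We now show that the base in (4) cannot be improved, assuming that the following problem is hard.

Let $q\le n$ be prime. An *equation* consists of $k$ distinct uniformly random indices $i_1,\ldots,i_k\in\{1,\ldots,n\}$, independent uniform nonzero coefficients $c_1,\ldots,c_k\in\mathbb F_q$, and a right-hand side $y$.

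- In the *null* case, $y$ is uniform.
- In the *planted* case, a uniform secret $s\in\mathbb F_q^n$ is drawn once. Each equation independently has $y=\sum_jc_js_{i_j}$ with probability $0.9$, and uniform $y$ otherwise.

**Hypothesis (random noisy $k$-LIN).** *For all constants $k\ge3$ and $\delta>0$, and all primes $q=q(n)\le n$, every randomized polynomial-time algorithm given*
$$K\le n^{1-\delta}(nq)^{k/2-1} \tag{6}$$
*equations distinguishes the two cases with advantage $o(1)$.*

For $q=2$, this is the usual noisy XOR hypothesis (see Alekhnovich, 2003; Kothari, Mori, O'Donnell, & Witmer, 2017). For larger fields, $n(nq)^{k/2-1}$ is, up to logarithms, the refutation threshold of Kocurek and Manohar (2025), who support it with a sum-of-squares lower bound. Variants that allow the indices to form an arbitrary expander have been refuted (Błasiok, Lou, Rosen, & Sudan, 2026; "Refuting the Noisy $k$-LIN Conjecture," 2026). Here the indices are uniformly random and the noise is constant.

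A planner *succeeds* on a POMDP if, with probability at least $2/3$, it chooses a first action whose optimal action value is within $0.1$ of the best. For the lower bound, the planner may know the dynamics and rewards, inspect hidden states, and simulate from any state. It accesses $b_0$ by drawing scenarios.

**Theorem 5.1.** *Assume the hypothesis, and fix $\delta\in(0,1)$.*

1. *Fix $A,Z\ge2$, and let $B=\min\{Z,\sqrt{AZ}\}$. No planner using time $\mathrm{poly}((AZ)^D)$ and at most $B^{(1-\delta)D}$ scenarios succeeds, for all large $D$, on every POMDP that has an optimal policy graph with at most $2^{\delta D}$ nodes.*
2. *Fix $A=2$ and $D\ge4$. No planner using time $\mathrm{poly}(Z)$ and at most $Z^{(D-1)/2-\delta}$ scenarios succeeds, for all large $Z$, on every POMDP that has an optimal policy graph with at most three nodes. This part needs only the case $q=2$.*

Both parts allow time polynomial in the size of the full belief tree. For odd $D$, part 2 matches the exponent of $Z$ in Theorem 4.1. Part 1 gives our main conclusion.

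**Corollary 5.1.** *Fix $A,Z\ge2$. Call $\theta\ge1$ achievable if, for some $\delta>0$, a planner using time $\mathrm{poly}((AZ)^D)$ and at most $\theta^D$ scenarios succeeds, for all large $D$, on every POMDP that has an optimal policy graph with at most $2^{\delta D}$ nodes. The infimum of the achievable bases is at most $\min\{Z,\sqrt{AZ}\}$, with equality under the hypothesis. Without the time limit, the infimum is $1$.*

The following standard calculation gives unconditional evidence for the threshold.

**Lemma 5.1.** *Under (6), with probability $1-o(1)$ over the left-hand sides, every set of at most $n^{\delta/(2k)}$ right-hand sides is jointly uniform in the planted case.*

Thus, on our instances, no hypothesis is needed against a planner whose action probabilities are sums of terms that each depend on at most that many right-hand sides.

## 6. Discussion

The upper bounds are unconditional. Their optimality against all efficient planners depends on the hypothesis. Some computational restriction is necessary, because exhaustive search uses far fewer scenarios.

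Three questions remain open. First, we determine the exponential base but not the best dependence on $m$ and $b$. Second, the polynomial in Theorem 4.1 has high degree in $A^D$, so Algorithm 1 improves on DESPOT only when $Z$ is much larger than $A$. It would be valuable to attain (4) in time nearly linear in $A^DK$. Third, both planners expand every action sequence in each scenario. We do not know whether spectral regularization can be combined with the anytime search that makes DESPOT practical, and we report no experiments.

## 7. Conclusions

Compact controllers help an efficient planner even when it cannot find them. Spectral regularization lowers the number of scenarios from the size $N$ of the unrolled policy to about $\min\{N,\sqrt{A^DN}\}$. For fixed horizon and action set, a square-root saving in $Z$ is also available in total running time. Under the random noisy $k$-LIN hypothesis, the resulting base $\min\{Z,\sqrt{AZ}\}$ is optimal.

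## Appendix A. Proofs

### Proof of Theorem 3.1

We use the following consequence of Lieb's concavity theorem.

**Lemma A.1** (Tropp, 2012, Corollary 3.3). *For a fixed symmetric matrix $F$ and a bounded random symmetric matrix $Y$,*
$$\mathbb E\operatorname{tr}\exp(F+Y)\le\operatorname{tr}\exp(F+\log\mathbb Ee^Y).$$

The matrix $M_\phi$ is a direct sum, over depths $t$, of symmetric dilations of rectangular blocks. The block for depth $t$ has at most $A^t$ nonzero rows. Each row has at most $A+\cdots+A^{D-t}\le2A^{D-t}$ nonzero entries, all in $[-1,1]$. Bounding each block by its Frobenius norm gives $\|M_\phi\|\le\sqrt2\,\kappa$, so $\eta\|M_\phi\|\le1/2$.

Let $\bar M=\mathbb EM_\phi$ and $Y_i=\eta M_{\phi_i}-\eta^2M_{\phi_i}^2$. Since $e^{y-y^2}\le1+y$ for $|y|\le1/2$,
$$\mathbb Ee^{Y_i}\preceq I+\eta\bar M\preceq e^{\eta\bar M}.$$
The logarithm is operator monotone, so $\log\mathbb Ee^{Y_i}\preceq\eta\bar M$. Applying Lemma A.1 once for each scenario gives
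$$\mathbb E\operatorname{tr}\exp\Bigl(\sum_iY_i-K\eta\bar M\Bigr)\le\operatorname{tr}\exp\bigl(K(\log\mathbb Ee^{Y_1}-\eta\bar M)\bigr)\le d.$$
By Markov's inequality, with probability at least $1-\tau/2$,
$$\sum_iY_i-K\eta\bar M\preceq\ln(2d/\tau)\,I.$$
Taking the inner product with $X\succeq0$ and dividing by $K\eta$ gives $\langle X,\hat M-\bar M\rangle\le\rho(X)$. The same argument for $-M_\phi$ gives the other direction. $\square$

### Proof of Theorem 3.2

**A representation of $\pi$.** Set
$$\alpha_j^2=\sqrt{J/D}\;\frac{A^{t_j}}{\kappa},\qquad \xi_j=\alpha_j\mathbf 1_{U_j}+\alpha_j^{-1}\mathbf 1_{W_j},\qquad X=\frac12\sum_j\xi_j\xi_j^\top .$$
By the second property of a cut, $x_X$ is the indicator of the branches of $\pi$. Thus $X$ represents $\pi$. Direct calculation gives
$$\operatorname{tr}X=\frac{\sigma}{2\kappa\sqrt{JD}}.$$

Fix any scenario $\phi$. The matrix $M_\phi$ maps vectors supported on histories to vectors supported on continuations, and conversely. Hence
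$$\|M_\phi\xi_j\|^2=\alpha_j^2\|M_\phi\mathbf 1_{U_j}\|^2+\alpha_j^{-2}\|M_\phi\mathbf 1_{W_j}\|^2 .$$

The $U_j$ are sets of nodes of $\pi$. They are disjoint, since a node in two of them would give two decompositions of its outgoing branch. The scenario contains at most one node of $\pi$ at each depth. So $\|M_\phi\mathbf 1_{U_j}\|^2$ is nonzero for at most $D$ values of $j$, and is then at most $2A^{D-t_j}$. The first terms therefore sum to at most $2\kappa\sqrt{JD}$.

For each of the $A^{t_j}$ histories $u\in\phi$ of depth $t_j$, the sum $\sum_{w\in W_j}\Delta_\phi(uw)$ telescopes to a difference of two returns. Hence $\|M_\phi\mathbf 1_{W_j}\|^2\le A^{t_j}$, and the second terms sum to at most $\kappa\sqrt{JD}$.

It follows that $\langle X,M_\phi^2\rangle\le\frac32\kappa\sqrt{JD}$ for every $\phi$, and so
$$\rho(X)\le\frac\varepsilon4+\frac{3\sigma\ln(2d/\tau)}{\varepsilon K}\le\frac\varepsilon2 .$$

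**Restriction to the sample.** Obtain $X'\succeq0$ from $X$ by zeroing all rows and columns outside $U\cup W$. Each $M_{\phi_i}$ is supported on $(U\cup W)^2$. Therefore $\langle X',\hat M\rangle=\langle X,\hat M\rangle$ and $\rho(X')\le\rho(X)$.

The function $x_{X'}$ is the indicator of those branches of $\pi$ whose decomposition $uw$ in the cut has $u\in U$ and $w\in W$. This set is closed under taking parents other than $\circ$:

- If $w$ has several actions, deleting its last observation and action leaves a continuation in $W_j\cap W$.
- If $w$ is a single action, the parent $u^-$ is contained in a sampled scenario, so all its splittings lie in $U\times W$.

Thus $x_{X'}$ satisfies (1), and $X'$ is feasible for (3).

**Comparison.** Let $\hat X$ solve (3). On the event of Theorem 3.1,
$$V_{\hat\pi}-V_{\pi_0}\ge\langle\hat X,\hat M\rangle-\rho(\hat X)\ge\langle X,\hat M\rangle-\rho(X)\ge V_\pi-V_{\pi_0}-2\rho(X).$$
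This proves the value bound. An optimization error $\varepsilon'$ enters only the middle inequality.

**Computation.** We have $|U|,|W|\le2KDA^D$. The plan vanishes except on branches with a splitting in $U\times W$, so only polynomially many constraints in (1) are nontrivial. This set of branches is closed under parents by the same two cases as above.

The zero matrix is feasible and the objective is at most $1-\lambda\operatorname{tr}X$. We may therefore impose $\operatorname{tr}X\le1/\lambda$.

To obtain an interior point, start from the identity on $U\cup W$. For each splitting $uw$ in $U\times W$ of a branch with $t$ actions, set the two corresponding entries to $(4AD)^{-t}/(2|U||W|)$. A small multiple of this matrix satisfies all nontrivial constraints strictly, with slack at least $2^{-\mathrm{poly}(A^DK)}$. The ellipsoid method then finds a feasible $\varepsilon'$-optimal point in the stated time. $\square$

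### Proof of Lemma 3.1

The *type* of a tree node is the pair consisting of its graph node and its depth. There are at most $mD$ types, and nodes of the same type have identical subtrees.

Given thresholds $\theta_t$, call a node of depth $t$ *heavy* if its subtree has more than $\theta_t$ nodes, and *light* otherwise. Take all nodes whose proper ancestors are all heavy, and group them by type into sets $U_j$. For a heavy type, let $W_j$ consist of its single action. For a light type, let $W_j$ consist of all branches of its subtree.

Each branch either leaves one of these heavy nodes or lies in the subtree of a unique first light node. So this is an $mD$-cut, with $|W_j|\le\max\{1,\theta_{t_j}\}$.

Subtrees at a common depth are disjoint, so there are at most $N/\theta_t$ heavy nodes at depth $t$. The sets $U_j$ therefore contain one history of depth $0$, and in total at most $bN/\theta_{t-1}$ histories of depth $t\ge1$.

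1. Let $\theta=\max\{A^D,\sqrt{bA^{D+1}N}\}$ and $\theta_t=\theta A^{t-D}$. Each depth contributes at most $\theta$ to $\sum_jA^{t_j}|U_j|$, and each $A^{D-t_j}|W_j|$ is at most $\theta$. Hence $\sigma\le2mD^2\theta$.
2. Take $\theta_t=\sqrt{bN}$ for all $t$.
3. Take $\theta_t=0$ for $t<(D-1)/2$ and $\theta_t=\infty$ otherwise. Counting observation strings gives $|U_j|\le Z^{(D-1)/2}$ and $|W_j|\le2Z^{(D-1)/2}$. $\square$

### Proof of Theorem 4.1

We use three standard results. Here $\|\cdot\|_r$ denotes the Schatten $r$-norm.

**Lemma A.2.**

*(a) (Smoothness; Ball, Carlen, & Lieb, 1994.) For symmetric $S,L$ and even $r\ge2$,*
$$\|S+L\|_r^2\le\|S\|_r^2+2\|S\|_r^{2-r}\operatorname{tr}(S^{r-1}L)+(r-1)\|L\|_r^2,$$
*where the middle term is zero if $S=0$.*

*(b) (Random projection; Achlioptas, 2003, with polarization.) For $\Pi$ as in Algorithm 1, fixed vectors $y,y'$ and $\zeta\in(0,1)$,*
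$$|y^\top\Pi\Pi^\top y'-y^\top y'|\le\zeta\|y\|\|y'\|$$
*except with probability at most $4e^{-\nu\zeta^2/12}$.*

*(c) (Exponential weights; Cesa-Bianchi & Lugosi, 2006, Theorem 2.2.) With $A+1$ actions, a uniform start and rate $\beta$, the regret on any sequence of $T$ gain vectors in $[0,1]^{A+1}$ is at most $\sqrt{T\ln(A+1)/2}$.*

Let $\omega=5DA^D$. A scenario contains at most $2A^D$ branches, each with at most $D$ splittings. It therefore contributes to at most $\omega$ entries of $H(f_s)$ and touches at most $\omega$ indices.

**The increments are bounded.** Let $\mu_i^s$ be the fraction of $\Phi_s$ that touches $i$. If $C,C'$ are independent $\mathrm{Binomial}(n,\mu)$ variables, then
$$\mathbb E(3/2)^{C-2C'}=\bigl((1+\mu/2)(1-5\mu/9)\bigr)^n\le1 .$$
By Markov's inequality and a union bound, $\mu_i^s\le g_i$ for all $i$ and $s$, except with probability at most $dT(2/3)^\Lambda\le\varepsilon/(16D)$.

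In (5), write $r_a=Q^{\pi_s}_\phi(h,a)-\tilde Q_s(h,a)\in[-1,1]$. The innermost sum equals
$$\sum_{a\in\mathcal A}x(ha)(r_a-r_\bot)+x(h^-)\Bigl(r_\bot-\sum_{a\in\mathcal A^+}\pi_s(a\mid h)r_a\Bigr).$$
Within one scenario, a branch occurs at most once as $ha$ and at most once as $h^-$. So each scenario contributes at most $4/n$ in absolute value to each entry of $H(f_s)$.

Row $i$ of $H(f_s)$ thus has absolute sum at most $4\omega\mu_i^s\le4\omega g_i$. Let $|L_s|$ be the entrywise absolute value of $L_s$. The Schur test and the inequality $d^{1/(2p)}\le2$ give
$$\bigl\||L_s|\bigr\|\le4\omega,\qquad\|L_s\|_{2p}\le8\omega. \tag{7}$$

**Their sum is small.** Since $Q^{\pi_s}_\phi\in[0,1]$, step 3 makes every term of (5) nonpositive at $x=x_s$. Hence $\langle Y_s,L_s\rangle=\langle x_s,f_s\rangle\le0$.

Write $S=S_{s-1}$, and let $\mathbf e_i$ denote a coordinate vector. Apply Lemma A.2(b) with $\zeta=1/(2T)$. Except with probability at most $4d^2Te^{-\Lambda}\le\varepsilon/(16D)$, all rounds and entries satisfy
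$$\bigl|(Y_s-S^{2p-1})_{ij}\bigr|\le\zeta\,\|S^p\mathbf e_i\|\,\|S^{p-1}\mathbf e_j\| .$$
Assume this event and (7). We have $\|S^p\|_F=\|S\|_{2p}^p$, and Hölder's inequality gives $\|S^{p-1}\|_F\le d^{1/(2p)}\|S\|_{2p}^{p-1}$. Therefore
$$\operatorname{tr}(S^{2p-1}L_s)\le\zeta\,\bigl\||L_s|\bigr\|\,\|S^p\|_F\|S^{p-1}\|_F\le8\zeta\omega\|S\|_{2p}^{2p-1}.$$
By (7), $\|S\|_{2p}\le8\omega T$. Lemma A.2(a) now gives
$$\|S_s\|_{2p}^2\le\|S_{s-1}\|_{2p}^2+64\omega^2+64(2p-1)\omega^2 .$$
Summing over rounds gives $\|S_T\|\le8\omega\sqrt{2pT}$.

**The comparison policy sees little error.** Let $x$ be the realization plan of $\pi$, and set
$$X=\mathbf e_\circ \mathbf e_\circ^\top+\frac12\sum_j\mathbf 1_{U_j\cup W_j}\mathbf 1_{U_j\cup W_j}^\top .$$
Then $X\succeq0$ and $\langle X,H(f)\rangle=\langle x,f\rangle$ for all $f$. Since $\sum_i\mu^0_i\le\omega$ and $|U_j\cup W_j|\le2n$, we have $\operatorname{tr}(GX)\le2J(\omega+\Lambda)$. On the events above,
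$$\sum_s\langle x,f_s\rangle=\langle G^{1/2}XG^{1/2},S_T\rangle\le16J\omega(\omega+\Lambda)\sqrt{2pT}. \tag{8}$$
These events fail with total probability at most $\varepsilon/(8D)$. In all cases $|\langle x,f_s\rangle|\le2D$, because a scenario contains at most $D$ histories with $x(h^-)=1$.

**From errors to values.** For this $x$, we have $c_x^{\pi_s}(h,a)=x(h^-)(\pi(a\mid h)-\pi_s(a\mid h))$. Telescoping along the trajectory of $\pi$ shows that
$$\sum_{h\in\phi}\sum_{a\in\mathcal A^+}c_x^{\pi_s}(h,a)\,Q_\phi^{\pi_s}(h,a)$$
is the return of $\pi$ minus the expected return of $\pi_s$ under $\phi$.

Let $P(h)$ be the probability that a scenario contains $h$. The batch $\Phi_s$ is independent of $\pi_s$ and $\tilde Q_s$, so
$$\mathbb E\langle x,f_s\rangle=V_\pi-\mathbb EV_{\pi_s}-\mathbb E\sum_hP(h)\,x(h^-)\sum_a\bigl(\pi(a\mid h)-\pi_s(a\mid h)\bigr)\tilde Q_s(h,a).$$
Average over $s$ and apply Lemma A.2(c) at each history. Using (8) and $\sum_hP(h)x(h^-)\le D$, we obtain
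$$V_\pi-\mathbb EV_{\bar\pi}\le16J\omega(\omega+\Lambda)\sqrt{\frac{2p}T}+\frac\varepsilon4+D\sqrt{\frac{\ln(A+1)}{2T}} .$$
Since $\Lambda$ is logarithmic in $T$, this is at most $\varepsilon$ for some $T=\mathrm{poly}(J,A^D,\log Z,1/\varepsilon)$.

**Running time.** Each $S_s$ has at most $Tn\omega$ nonzero entries. Since $p\ge2$, only the rows of $\Pi$ indexed by its nonzero rows are needed. The factors of $Y_s$ take $O(pTn\omega\nu)$ operations.

Each value $x_s(e)$ is a weighted sum of at most $2D$ inner products of length $\nu$. Replaying steps 3 and 6 at a single history therefore computes $\pi_s(\cdot\mid h)$ and $\tilde Q_s(h,\cdot)$ in $O(TAD\nu)$ operations. Backward recursion then gives all $Q^{\pi_s}_\phi$.

In total the algorithm processes $O(TnA^D)$ histories. Dictionary lookups add a factor polynomial in $\log d$, which gives the stated bound. $\square$

### Proof of Theorem 5.1

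**The POMDP.** Fix a block length $\ell\ge1$. Let $n=Z^\ell$ and $D=(k+1)\ell$, and let $q\le\min\{A,Z\}^\ell$ be prime. Identify indices with observation strings of length $\ell$. Interpret an action string of length $\ell$ as an integer in base $A$, reduced modulo $q$.

A state records one equation and the actions taken so far. The belief $b_0$ is the distribution of one equation, given the secret in the planted case.

The first action is either a designated action *play* or any other action, which quits with return $0.7$. After *play*, the first $k\ell$ observations spell out $i_1,\ldots,i_k$, and later observations are constant. Actions $a_{j\ell+1},\ldots,a_{(j+1)\ell}$ spell out an answer $v_j\in\mathbb F_q$. These actions are all taken after $i_j$ has been observed. The return is $1$ if $\sum_jc_jv_j=y$, and $0$ otherwise.

The dynamics and rewards are deterministic and do not depend on the case or the secret. Drawing a scenario consumes one equation.

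**Optimal policies.** In the null case, every policy that plays has value $1/q\le0.5$. The one-node graph that quits is optimal.

In the planted case, no policy succeeds with probability above $1/q$ on the equations whose right-hand side was randomized. Playing and answering $v_j=s_{i_j}$ is therefore optimal, with value $0.9+0.1/q$. This policy needs to remember only the time, the previous index, and the observed part of the current index. It has a graph with at most $Dn^2$ nodes. When $\ell=1$, a start node and one node per action suffice.

The gap between playing and quitting is at least $0.2$ in both cases. A successful planner thus plays with probability at least $2/3$ in the planted case and at most $1/3$ in the null case. It distinguishes the cases with advantage at least $1/3$.

**Part 1.** Choose a constant $k\ge3$ such that $k-2>(1-\delta)(k+1)$ and $Z^2<2^{\delta(k+1)}$. By Bertrand's postulate, we can choose $q\ge\frac12\min\{A,Z\}^\ell$. Then $nq\ge B^{2\ell}/2$. For large $\ell$,
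$$Dn^2\le2^{\delta D},\qquad B^{(1-\delta)D}\le(nq)^{k/2-1}\le n^{1/2}(nq)^{k/2-1}.$$
Time polynomial in $(AZ)^D$ is polynomial in $n$, so a successful planner contradicts the hypothesis.

**Part 2.** Take $\ell=1$, $q=2$, $n=Z$ and $k=D-1$. Then $Z^{(D-1)/2-\delta}$ satisfies (6), and the optimal graphs have at most three nodes. $\square$

### Proof of Corollary 5.1

The lower bound follows from Theorem 5.1(1), with $\delta$ sufficiently small.

For the upper bound, it suffices to return a policy with expected loss at most $0.03$. By Markov's inequality, its first action then succeeds.

If $Z\ge A$, apply Theorem 3.2 with $\varepsilon=\varepsilon'=\tau=0.01$. Lemma 3.1, with $b\le Z$ and $N\le2Z^{D-1}$, gives $K\le2^{\delta D}(AZ)^{D/2}\mathrm{poly}(D)$.

If $Z<A$, note that there are at most $A^{2Z^{D-1}}$ complete policy trees. By Hoeffding's inequality and a union bound, $O(Z^{D-1}\ln A)$ scenarios evaluate all of them to the required constant accuracy and confidence. Dynamic programming on the DESPOT finds an empirical maximizer.

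Without the time limit, the same union bound applies to the at most $A^m(m+1)^{mZ}$ graphs on $m\le2^{\delta D}$ nodes. It gives $K\le2^{\delta D}\mathrm{poly}(D)$. Letting $\delta\to0$ completes each case. $\square$

### Proof of Lemma 5.1

We bound the probability that some $E$ left-hand sides have a vanishing linear combination with all multipliers nonzero. There are at most $(Kq)^E$ choices of equations and multipliers.

Partition their $kE$ index positions according to equal indices. Every class must have at least two positions, so the number of classes is $v\le kE/2$. There are at most $(kE)^{kE}$ partitions. For $n\ge2k$, a given partition occurs with probability at most $(2/n)^{kE-v}$. Given the partition, the classes cancel independently, each with probability at most $1/(q-1)\le2/q$.

Since $q\le n$, the product of these probabilities is at most $2^{kE}(nq)^{-kE/2}$. By (6), the probability of a dependency among $E$ equations is at most
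$$\bigl((2kE)^k\,Kq\,(nq)^{-k/2}\bigr)^E\le\bigl((2kE)^kn^{-\delta}\bigr)^E .$$
The sum over $1\le E\le n^{\delta/(2k)}$ is $o(1)$. Linearly independent forms in a uniform secret are jointly uniform, and the noise preserves uniformity. $\square$
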